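# Global Convergence beyond Lazy Training for Shallow Neural Networks with Unbalanced Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most proofs that gradient descent fits data with a finite network keep the network close to its linearization. Song et al. (2021) suggested that initializing the output layer much larger than the hidden layer may avoid this lazy regime, and left a proof open. We show that such an initialization can be provably non-lazy while gradient descent still reaches zero loss at a linear rate. We train both layers from independent Gaussian weights, without noise or regularization, with activations such as GELU, softplus and tanh. The result covers arbitrary labels on almost every set of $n=\lfloor d^a\rfloor$ unit inputs, for any $a>1$ and large dimension $d$. For fixed data, the required width is polynomial in the factor by which the lazy regime is exceeded. The proof rests on a geometric fact: on unit-norm inputs, small neurons move almost like an incompressible fluid, so they cannot gather where the gradient vanishes.

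## 1 Introduction

Gradient descent routinely drives the nonconvex training loss of a wide network to zero. The standard explanation is that the Jacobian of the network is well conditioned at initialization and hardly changes afterwards [3, 4, 5]. The same property makes the network behave like its linearization, which is known as *lazy training* [2].

Song et al. [1] proposed a way out. They draw the hidden weights at scale $\omega_1$ and the output weights at scale $\omega_2$. In their experiments the test error improves as $\omega_2/\omega_1$ grows, and their upper bound on the distance to the linearized model diverges in that limit. They ask for a lower bound, and hence for a sufficient condition for non-lazy training. Their convergence proof, however, confines the iterates to a ball on which the Jacobian changes by at most half of its smallest singular value.

This leaves a basic question: *can gradient descent leave the lazy regime and still be guaranteed to fit the data?* The known answers have substantial restrictions.

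- Unconditional rates hold for linear networks [7], for at most $d$ samples [6], or for planted models such as matrix sensing [8].
- At infinite width, Chizat and Bach [9] show that the limit of training is optimal if it exists. They give no rate and no bound on the width.
- Other guarantees add noise [10, 11] or reinitialize neurons [12].

We give a positive answer for polynomially many samples and arbitrary labels. Let $m$ be the width, $y$ the label vector, and $t$ the smallest degree at which the Taylor expansion of the activation can interpolate the inputs. The relevant parameter is the *richness*
$$\kappa=\frac{\|y\|}{m\,\omega_2\,\omega_1^{t}}.$$
Lazy analyses concern small $\kappa$. We prove global convergence for every $\kappa$, provided that $m$, $1/\omega_1$ and $\omega_2/\omega_1$ exceed a polynomial in $\kappa$.

### 1.1 Summary of contributions

- We show that the neurons cannot be steered into the region where the gradient is small, even by an adversarial sequence of residuals (Theorem 1). This gives a Polyak–Łojasiewicz (PL) inequality far from the initialization.
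- We deduce that gradient descent converges linearly to zero loss at any richness (Theorem 2). Our condition on the inputs holds generically (Proposition 1). The theorem also covers the mean-field parametrization.
- We prove a constant lower bound on the distance to the linearized model (Theorem 3), as requested in [1].

Our constants depend on the inputs in a way that we do not quantify. In particular, we do not claim a width that is subquadratic in $n$.

### 1.2 Further related work

**Table 1.** Global convergence guarantees.

| Setting | Algorithm | Conclusion | Reference |
|---|---|---|---|
| Jacobian near its initial value | GD | zero loss | [1, 3, 4, 5] |
| $n\le d$ | gradient flow | zero loss | [6] |
| Linear networks | GD | global minimum | [7] |
| Infinite width | gradient flow | optimal if convergent | [9] |
| Deep networks | Langevin dynamics | loss floor | [11] |
| $n=\lfloor d^a\rfloor$, any richness, finite width | GD | zero loss, non-lazy | **This paper** |

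The infinite-width theory is developed further in [13]. Wang [14] treats general architectures outside the kernel regime and obtains convergence to a neighborhood of a stationary point. Kunin et al. [15] study unbalanced initialization in solvable models.

Several of our ideas have precedents. Zhang and Peyré [7] obtain PL inequalities from conservation laws of linear networks, and conservation of volume plays that role here. Tsipory et al. [11] keep the tangent kernel well conditioned by controlling the density of the parameters under noise. Harmonic potentials were used to study networks in [16]. The grading of a kernel by polynomial degree is familiar from flat limits [17]. The trajectory-length argument follows [1, 4].

Lemma 2 is a finite-degree analogue of results on the transfinite diameter [18, 19]. Lemma 4 uses the classical entropy bound for analytic functions [20]. The first step in the proof of Proposition 1 is the argument behind Terracini's lemma.

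**Notation.** We write $\|\cdot\|$ for the Euclidean norm of vectors and weight arrays, and for the operator norm of linear maps. The matrix $X^{*l}$ has columns $x_i^{\otimes l}$. The Laplacian is $\Delta$, and $\mathbb D_s=\{z\in\mathbb C^{d+1}:\|z\|_\infty\le s\}$. Unless stated otherwise, the constants $c,C>0$ depend only on the inputs and the activation.

## 2 Problem, definitions, and assumptions

Let $X\in\mathbb R^{d\times n}$ have unit columns $x_1,\dots,x_n$, and let $y\in\mathbb R^n\setminus\{0\}$. The parameters $\Theta=(W,v)$ consist of $m$ neurons $(w_j,v_j)\in\mathbb R^d\times\mathbb R$. Put
$$\sigma(w)=\phi(X^\top w),\qquad \Phi(\Theta)=\sum_{j=1}^m v_j\sigma(w_j),\qquad h(\Theta)=\tfrac12\|y-\Phi(\Theta)\|^2 .$$
For $r\in\mathbb R^n$, define the potential $g_r(w)=\langle r,\sigma(w)\rangle$. Gradient descent on $h$, with residual $r_k=y-\Phi(\Theta_k)$, applies the same map to every neuron:
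$$(w,v)\longmapsto\big(w+\eta v\nabla g_{r_k}(w),\ v+\eta g_{r_k}(w)\big).\tag{1}$$

**Assumption 1 (Activation).** The function $\phi$ is $C^2$, with $\phi'$ and $\phi''$ bounded. Near zero it equals a convergent series $\sum_{l\ge1}b_lz^l$ with $b_1\ne0$. For $l\ge1$, $b_{l+2}\neq0$ implies $b_l\ne0$.

This holds for GELU, SiLU, softplus minus $\log2$, tanh, erf and sine. Near zero we have
$$g_r=\sum_l b_lP_{l,r},\qquad P_{l,r}(w)=\sum_i r_i\langle w,x_i\rangle^l .$$

**Definition 1 (Degree).** Let $\mathcal V_l$ be the sum of the row spaces of $X^{*j}$ over all $1\le j\le l$ with $b_j\ne0$. Let $\Pi_l$ be the orthogonal projection onto $\mathcal V_l$, with $\Pi_0=0$. The *degree* $t$ is the least $l$ with $\mathcal V_l=\mathbb R^n$.

**Assumption 2 (Inputs).** We have $2\le t<\infty$. For every nonzero $r\perp\mathcal V_{t-1}$, the cone $\{z\in\mathbb C^d:\nabla P_{t,r}(z)=0\}$ has dimension less than $d/t$.

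We verify this assumption in Section 5.1.

**Initialization.** We take $w_j=\omega_1\chi_j$ and $v_j=\omega_2\xi_j$, with independent $\chi_j\sim\mathcal N(0,I_d)$ and $\xi_j\sim\mathcal N(0,1)$. Set
$$\mu_l=\sqrt m\,\omega_2\,\omega_1^{l-1}.$$
In our regime, the smallest singular value of the initial Jacobian is of order $\mu_t$. For typical labels, the linearized model therefore travels a distance of order $\|y\|/\mu_t=\kappa\sqrt m\,\omega_1$. This is about $\kappa$ times the norm of the initial hidden layer.

**Scales.** Let $s_0$ be the largest integer below $d/t$. Fix $\alpha$ with
$$\frac dt<\alpha<\frac{d-s_0}{t-1},\qquad\text{and put}\qquad \gamma=t-\frac d\alpha\in(0,1).$$
For a parameter $\rho$, put $R=\rho\,\omega_1$ and $\Lambda=\rho^{dt+1}$. Throughout, we assume
$$\rho\ge\rho_0,\qquad \min\{m,\ 1/\omega_1,\ \omega_2/\omega_1\}\ge\rho^{\,q}.\tag{2}$$
The other powers of $\rho$ that occur below have exponents depending only on $d$ and $t$. We choose $q=q(d,t)$ so that all of them are $o(\rho^{q/t})$, and then take $\rho_0=\rho_0(X,\phi)$ large. The symbol $o(\cdot)$ refers to $\rho\to\infty$.

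Finally, we use two norms on residuals:
$$|r|_R=\sum_{l=1}^tR^{l-1}\|\Pi_lr\|,\qquad \nu(r)=\max\big\{\rho^{-dt}|r|_R,\ \rho^{\gamma-t}R^{t-1}\|r\|\big\}.$$
Note that $R^{t-1}\|r\|\le|r|_R\le C\|r\|$.

## 3 Gradient flow

The mechanism is easiest to see in continuous time. Each neuron follows the vector field $(v\nabla g_r(w),\,g_r(w))$, whose divergence is $v\Delta g_r(w)$. On a ball of radius $R$, the Hessian of $g_r$ can be as large as $|r|_R/R$. Its trace is much smaller, apart from a constant.

**Lemma 1 (Near-incompressibility).** For $w\in\mathbb C^d$ with $\|w\|_\infty\le8R$,
$$|g_r(w)|\le CR|r|_R,\qquad\|\nabla g_r(w)\|\le C|r|_R,\qquad\Big|\Delta g_r(w)-2b_2\sum_ir_i\Big|\le C|r|_R .$$
Moreover, $|b_2\sum_ir_i|\le C|r|_R/R$.

*Proof.* If $b_l\ne0$ and $l\le t$, the coefficients of $P_{l,r}$ are $O(\|\Pi_lr\|)$. The terms of degree above $t$ contribute $O(R^{t+1}\|r\|)$ to $g_r$ and $O(R^t\|r\|)$ to $\nabla g_r$. This gives the first two bounds.

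Since $\|x_i\|=1$,
$$\Delta g_r(w)=\sum_ir_i\phi''(\langle w,x_i\rangle)=\sum_{l\ge0}(l+2)(l+1)b_{l+2}P_{l,r}(w).$$
A nonzero term with $1\le l\le t-2$ has $b_l\ne0$, so it is $O(R^l\|\Pi_lr\|)$. The terms with $l\ge t-1$ sum to $O(R^{t-1}\|r\|)$. This gives the third bound. If $b_2\ne0$, the all-ones vector lies in $\mathcal V_2$, which gives the last one. ∎

The constant term compresses the neurons with one sign of $v$ and expands those with the other sign. When $\omega_2\gg R$, the output weights barely move, so at least one of the two groups retains its volume.

We next show that the region where $\nabla g_r$ is small cannot hold such a group. Training produces lower-order terms in $g_r$ that we cannot predict, so the estimate must be uniform in them.

**Lemma 2 (Sublevel sets).** Let the components of $F^0:\mathbb R^k\to\mathbb R^d$ be forms of degree $p\ge1$ with no common zero in $\mathbb C^k\setminus\{0\}$. Let $0<\alpha<k/p$. There is $C=C(F^0,\alpha)$ such that
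$$\operatorname{vol}\{u\in[-2,2]^k:\|F(u)\|\le\epsilon\}\le C\epsilon^\alpha$$
for all $\epsilon>0$ and every real polynomial map $F$ of degree $p$ whose top-degree part is sufficiently close to $F^0$.

**Lemma 3 (The flat region is small).** For $r\ne0$ and $0<\epsilon\le1$,
$$\operatorname{vol}\{u\in\mathbb R^d:\|u\|\le2,\ \|\nabla g_r(Ru)\|\le\epsilon\nu(r)\}\le C\big(\epsilon^{1/t}\rho^{-d}+R^{1/t}\big).$$

The proofs are in Appendices A and B.

Here is the outline of the argument. In the variable $u=w/R$, the neurons initially occupy a volume of order $\rho^{-d}$. As long as most of them stay in the unit ball, Lemmas 1 and 3 suggest that $\|\nabla h\|\ge c\rho^{\gamma-1}\mu_t\|r\|$. Under this PL inequality, a typical neuron travels at most $C\kappa\rho^{-\gamma}R$. Since $\gamma>0$, the argument closes for any $\kappa$ once $\rho$ is large enough.

## 4 Gradient descent

To make this outline rigorous, we must pass from volumes to finitely many neurons. The residuals depend on those same neurons, so we need a statement that holds for all residual sequences at once. This is possible because analytic dynamics can realize few essentially different maps.

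A *chain of size $L$* is a finite sequence of maps $z\mapsto z+F_k(z)$, holomorphic near $\mathbb D_8$, such that the numbers $\sup_{\mathbb D_8}\|F_k\|_\infty$ are at most $1/2$ and sum to at most $L$.

**Lemma 4 (Counting chains).** For $L\ge2$, the chains of size $L$ can be divided into at most $\exp(CL^{d+3})$ classes with the following property. If the orbit of $z$ under one chain stays in $\mathbb D_2$, then its orbit under any chain in the same class stays in $\mathbb D_4$, and the two endpoints differ by at most $e^{-L}$ in $\|\cdot\|_\infty$.

The count does not depend on the number of steps.

Call a sequence $(\eta,r_0,\dots,r_{K-1})$ *admissible* if the numbers $\lambda_k=\eta\omega_2|r_k|_R/R$ satisfy
$$\max_k\lambda_k\le1/\Lambda,\qquad\sum_k\lambda_k\le\Lambda .$$
Such a sequence moves the neurons through (1), whether or not the $r_k$ are true residuals.

**Theorem 1 (Neurons avoid the flat region).** Suppose that Assumptions 1 and 2 and condition (2) hold. There is $\epsilon_0=\epsilon_0(X,\phi)>0$ such that the following holds with probability at least $1-e^{-cm}$. For every admissible sequence and every $r\ne0$, there is a sign $\varsigma$ for which at most $m/50$ neurons satisfy all three conditions below:

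1. $\varsigma\xi_j\in[1,3/2]$;
2. $\|w_j\|\le R$ at steps $0,\dots,K$;
3. $\|\nabla g_r(w_j)\|\le\epsilon_0\nu(r)$ at step $K$.

Every neuron that satisfies the first two conditions has $|v_j|\ge\omega_2/2$ at step $K$.

Lemma 4 and Theorem 1 are proved in Appendix C.

## 5 Shallow neural networks

### 5.1 The assumption on the inputs

**Proposition 1 (Generic inputs).** For each $t\ge2$ there is $d_0(t)$ with the following property. Let $d\ge d_0(t)$ and $n<(d/t)^t/t!$. For almost every choice of $n$ unit vectors, every nonzero $r$ with $Xr=0$ satisfies
$$\dim\{z\in\mathbb C^d:\nabla P_{t,r}(z)=0\}<d/t .$$

The proof is in Appendix D. If infinitely many $b_l$ are nonzero, Assumption 2 holds in the following two situations.

**High dimension.** Let $n=\lfloor d^a\rfloor$ with $a>1$, and let $t$ be the least integer above $a$ with $b_t\ne0$. For large $d$,
$$\dim\mathcal V_{t-1}\le\binom{d+\lfloor a\rfloor}{\lfloor a\rfloor}<n<\frac{(d/t)^t}{t!}.$$
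Generic $t$-th powers are then linearly independent, so the degree is $t$. Since $r\perp\mathcal V_{t-1}$ implies $Xr=0$, Proposition 1 applies.

**The circle.** Let $d=2$ and $3\le t<\infty$. If $0\neq r\perp\mathcal V_{t-1}$, then $P_{t-2,r}=0$, so $P_{t,r}$ is a nonzero harmonic form. It equals $\beta(z_1+iz_2)^t+\bar\beta(z_1-iz_2)^t$ for some $\beta\ne0$, and its gradient vanishes only at zero. No genericity and no bound on $n$ are needed here.

### 5.2 Main result for shallow neural networks

**Theorem 2 (Global convergence at any richness).** Suppose that Assumptions 1 and 2 and condition (2) hold. With probability at least $1-1/\rho$ over the initialization, the following holds simultaneously for all labels and step sizes with
$$\kappa\le\rho^{\gamma/2},\qquad 0<\eta\le\frac{c}{\mu_1(\mu_1+\|y\|)}.$$
Gradient descent on both layers converges to a point of zero loss, and
$$h(\Theta_k)\le\big(1-\eta\mu_t^2/\rho^2\big)^k\,h(\Theta_0)\qquad\text{for all }k\ge0.$$

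The proof is in Appendix E. Letting $\eta\to0$ gives the corresponding statement for gradient flow. Unlike [1, Assumption 2], we assume no bound on the weights along the trajectory.

### 5.3 Order analysis

**Dependence on the richness.** For $\kappa\ge1$, the hypotheses can be met whenever
$$\min\{m,\ 1/\omega_1,\ \omega_2/\omega_1\}\ge(C\kappa)^{2q/\gamma}.$$
Thus a width polynomial in $\kappa$ works for all sufficiently large ratios $\omega_2/\omega_1$ at that richness. The exponent depends only on $d$ and $t$.

**The family of Song et al.** Suppose $\omega_1\omega_2=1/\sqrt{dm}$ and $t=2$, as for GELU on generic inputs with $d<n<d^2/8$. Then $\kappa=d\|y\|\omega_2$. For fixed labels and large $m$, Theorem 2 covers $1\le\omega_2\le m^{c}$.

For $t\ge3$, our regime has a larger product $\omega_1\omega_2$. The constraint on the product in [1] keeps the initial loss bounded. We do without it, because the large low-degree part of the initial output is removed with very little movement.

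**Mean-field scaling.** Training the predictor $\Phi/m$ amounts to replacing $y$ by $my$ and rescaling the step size. The richness becomes $\|y\|/(\omega_2\omega_1^t)$, which does not depend on $m$. Fix $\|y\|=1$, any $\kappa\ge1$, and $\omega_1\le(C\kappa)^{-2q/\gamma}$. Theorem 2 then gives linear convergence at every width $m\ge(C\kappa)^{2q/\gamma}$, without assuming that the dynamics converge.

## 6 Lazy training

Let $J_0=D\Phi(\Theta_0)$ and $\tilde\Phi(\Theta)=\Phi(\Theta_0)+J_0(\Theta-\Theta_0)$. Let $\tilde\Theta_k$ be the iterates of gradient descent for this linearized model, with the same starting point and step size. As in [2], we compare the outputs of the two models. We project by $Q=I-\Pi_{t-1}$, so that the large low-degree part of the initial output plays no role.

**Theorem 3 (Training is not lazy).** Let $\delta>0$. In Theorem 2, suppose that $\|Qy\|\ge\delta\|y\|$. On the same event:

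(a) The quantity $\sum_j|v_j|\|w_j\|^t$ grows by a factor of at least $c\delta\kappa$ between the initialization and the limit.

(b) There are $\kappa_0,c_0>0$, depending only on $X$, $\phi$ and $\delta$, such that if $\kappa\ge\kappa_0$ and $\omega_1\le m^{-t}$, then
$$\sup_k\big\|Q\big(\Phi(\Theta_k)-\tilde\Phi(\tilde\Theta_k)\big)\big\|\ge c_0\|y\| .$$

For fixed $m$, $y$ and $\kappa$, the condition $\omega_1\le m^{-t}$ holds once $\omega_2/\omega_1$ is large enough. Part (b) is therefore a sufficient condition for non-lazy training in the limit $\omega_2/\omega_1\to\infty$.

The proof, in Appendix F, uses Euler's identity. If the network followed its linearization, $\|W\|^2$ would grow about $t$ times faster than the decrease of the loss allows.

## 7 Conclusions and future work

We have shown that a large output layer and a small hidden layer permit non-lazy training with guaranteed convergence. The Jacobian stays nondegenerate because the neurons keep their volume, even when they move far from their starting points.

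Three limitations remain. The required width is not explicit in $n$, and its exponent grows with $d$. Most pre-activations are small, and Proposition 1 omits a constant-factor range of $n$ below $d^t/t!$. Finally, we do not explain the improvement in test error observed in [1].

## A Proof of Lemma 2

We bound a Vandermonde determinant on the sublevel set from both sides. Order the monomials lexicographically, with $u_k$ the most significant variable.

**Step 1: monic polynomials.** Fix $\tau>1$. We claim that every Borel set $E\subset[-2,2]^k$ of positive volume admits numbers $\ell_1,\dots,\ell_k>0$ such that
$$\prod_i\ell_i\ge c\operatorname{vol}(E)^\tau,\qquad \sup_E|f|\ge\prod_i(\ell_i/4)^{e_i}\tag{3}$$
for every real polynomial $f$ with leading term $u^e$. Here $c$ depends only on $k$ and $\tau$.

For $k=1$, take $\ell_1=\operatorname{vol}(E)$. The claim is then Pólya's classical inequality: a monic polynomial of degree $e$ has supremum at least $(\ell/4)^e$ on any set of measure $\ell$.

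For $k>1$, let $E_\ell\subset[-2,2]^{k-1}$ be the set over which the fiber of $E$ has measure at least $\ell$. We have $\operatorname{vol}(E)=\int_0^4\operatorname{vol}(E_\ell)\,d\ell$, and $\ell^{-1/\tau}$ is integrable on $(0,4)$. Hence some $\ell_k$ satisfies $\operatorname{vol}(E_{\ell_k})\ge c\,\ell_k^{-1/\tau}\operatorname{vol}(E)$. Apply the induction hypothesis on $E_{\ell_k}$ to the coefficient of $u_k^{e_k}$ in $f$, and then Pólya's inequality on the fibers. This proves (3).

**Step 2: lower bound.** Fix a degree $J$. Let $N$ be the number of monomials of degree at most $J$, and let $S=NJk/(k+1)$ be the sum of their degrees. For $N$ points, let $\mathrm{Vdm}$ be the determinant of the values of these monomials.

Choose the points in $E$ one at a time. As a function of the $j$-th point, the $j$-th leading minor equals the previous minor times a polynomial whose leading term is the $j$-th monomial. Each variable has total exponent $S/k$ among the monomials. So (3) gives points with
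$$|\mathrm{Vdm}|\ge c\operatorname{vol}(E)^{\tau S/k}.$$

**Step 3: upper bound.** By the Nullstellensatz, the components of $F^0$ generate an ideal that contains all forms of degree at least some $j_0$. By induction on $j$, the forms of degree $j$ are spanned by products $(F^0)^a u^e$ with $p|a|+|e|=j$ and $|e|<j_0$. Select a basis of this type for each $j\le J$.

The corresponding products $F^au^e$ are related to the monomials by a block-triangular matrix. Its determinant depends only on the top-degree part of $F$, and is bounded away from zero near $F^0$.

Now let $E$ be the sublevel set, with $\epsilon\le1$. On $E$ we have $|F^au^e|\le C\epsilon^{|a|}$. Therefore
$$|\mathrm{Vdm}|\le C\epsilon^{(S-Nj_0)/p}.$$
Comparing with Step 2 gives $\operatorname{vol}(E)\le C\epsilon^{\alpha'}$, where $\alpha'=\frac{k}{p\tau}(1-Nj_0/S)$. For $J$ large and $\tau$ close to one, $\alpha'\ge\alpha$. The case $\epsilon>1$ is trivial. ∎

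## B Proof of Lemma 3

For $\|u\|\le2$,
$$\nabla g_r(Ru)=G(u)+O(R^t\|r\|),\qquad G=\sum_{l\le t}b_lR^{l-1}\nabla P_{l,r}.\tag{4}$$
The quantity $\|\Pi_lr\|$ is comparable to $\sum_{j\le l,\,b_j\ne0}\|X^{*j}r\|$. Hence the coefficient norm of $G$ is comparable to $|r|_R$.

The Remez inequality [21] states that a nonzero polynomial $f$ of degree at most $t$ satisfies $\operatorname{vol}\{|f|\le\epsilon'\sup|f|\}\le C\epsilon'^{1/t}$ on a fixed ball. Applied to a component of $G$, it gives
$$\operatorname{vol}\{\|u\|\le2:\|\nabla g_r(Ru)\|\le\epsilon'|r|_R\}\le C(\epsilon'+R)^{1/t}.\tag{5}$$
This proves the lemma when $\nu(r)=\rho^{-dt}|r|_R$.

In the other case, normalize $\|r\|=1$, so that $\nu(r)=\rho^{\gamma-t}R^{t-1}$. Consider first a unit vector $r^0\perp\mathcal V_{t-1}$. By Assumption 2, a generic complex subspace of dimension $d-s_0$ meets $\{\nabla P_{t,r^0}=0\}$ only at zero. Real subspaces are Zariski dense, so we may choose a real one.

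On each translate of this subspace, the top-degree part of $G/R^{t-1}$ is the restriction of $b_t\nabla P_{t,r}$ to the subspace. For $r$ near $r^0$, Lemma 2, Fubini's theorem and (4) bound the volume in question by
$$C(\epsilon\rho^{\gamma-t}+R)^\alpha\le C(\epsilon^{1/t}\rho^{-d}+R^{1/t}).$$
Here we used $(t-\gamma)\alpha=d$ and $\alpha\ge1/t$. By compactness, this bound holds with a single constant whenever $\|\Pi_{t-1}r\|\le\delta_0$, for some $\delta_0>0$.

If $\|\Pi_{t-1}r\|>\delta_0$, then $\nu(r)\le R|r|_R/\delta_0$, and (5) gives the bound $CR^{1/t}$. ∎

## C Proofs of Lemma 4 and Theorem 1

**Proof of Lemma 4.** Group consecutive steps into at most $2L+1$ blocks, each of total size at most one, and pad with identity maps. Each block is a holomorphic map from $\mathbb D_7$ to $\mathbb D_8$. By Cauchy's estimates, it is $C_1$-Lipschitz on $\mathbb D_3$, and its Taylor coefficients of degree $j$ are at most $8\cdot7^{-j}$.

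Put $\delta_1=e^{-L}(C_1+1)^{-2L-1}$. A block is determined to within $\delta_1$ on $\mathbb D_3$ by its $O(L^{d+1})$ coefficients of degree $O(L)$, each rounded to $O(L)$ bits. Classify chains by the rounded coefficients of all their blocks. This gives $\exp(CL^{d+3})$ classes.

For two chains in one class, the distance between the orbits after $i$ blocks satisfies $\varepsilon_{i+1}\le C_1\varepsilon_i+\delta_1$. By induction, $\varepsilon_i\le e^{-L}$. The second orbit is therefore in $\mathbb D_3$ at the ends of the blocks, and in $\mathbb D_4$ throughout. ∎

**Proof of Theorem 1.** Use the variables $z=(u,a)=(w/R,\,v/\omega_2)$. The map (1) becomes $z\mapsto z+F_k(z)$, where
$$F_k(u,a)=\Big(\frac{\eta\omega_2a}{R}\nabla g_{r_k}(Ru),\ \frac{\eta}{\omega_2}g_{r_k}(Ru)\Big).$$
By Lemma 1, $F_k=O(\lambda_k)$ on $\mathbb D_8$. An admissible sequence thus defines a chain of size $C\Lambda$. Along any orbit with $\|u\|_\infty\le4$, Lemma 1 also gives
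$$|a_k-a_0|\le C\Lambda(R/\omega_2)^2\le1/\Lambda .\tag{6}$$
Consequently, a neuron that satisfies conditions 1 and 2 stays in $\mathbb D_2$ and ends with $|a|\ge1/2$.

*One sequence and one vector.* Fix an admissible sequence and a vector $r'$ with $\nu(r')=1$. Put $\beta_k=2b_2\eta\omega_2\sum_i(r_k)_i$, so that $|\beta_k|\le C\lambda_k$. Choose $\varsigma$ with $\varsigma\sum_k\beta_k\ge0$.

Let $A$ be the set of real initial points with $\varsigma a_0\in[1,3/2]$ whose orbit stays in $\mathbb D_4$ and ends in
$$\{\|u\|\le2,\ \|\nabla g_{r'}(Ru)\|\le2\epsilon_0\}.$$
On $\mathbb D_4$ we have $\|DF_k\|\le C\lambda_k<1/2$. Each step is therefore injective there, and the composition $\Psi$ of all the steps is injective on $A$.

By Lemma 1, $\operatorname{tr}DF_k=a\beta_k+O(R\lambda_k)$. Using (6), we obtain on $A$
$$\log\det D\Psi\ \ge\ \sum_k\big(a_k\beta_k-CR\lambda_k-C\lambda_k^2\big)\ \ge\ a_0\sum_k\beta_k-C\ \ge\ -C .$$
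The initial density of $z$ is at most $\rho^d$. A change of variables and Lemma 3 give
$$\Pr(z\in A)\le C\big(\epsilon_0^{1/t}+\rho^dR^{1/t}\big)\le1/100$$
for a small constant $\epsilon_0$. By Hoeffding's inequality, more than $m/50$ neurons start in $A$ with probability at most $e^{-m/5000}$.

*Union bound.* From each class of Lemma 4 that contains an admissible chain, choose one such chain. Also choose a $(1/\Lambda)$-net of the unit sphere of $\nu$, with at most $(3\Lambda)^n$ points. Since $\Lambda^{d+3}=o(m)$, the preceding bound holds for all chosen pairs with probability at least $1-e^{-cm}$.

Now take any admissible sequence and any $r$ with $\nu(r)=1$. Use the chosen chain in the same class, its sign $\varsigma$, and the nearest net point $r'$. By Lemma 1 and Cauchy's estimate, $\nabla g_r(Ru)$ is $C\rho^{dt}$-Lipschitz in both $u$ and $r$ for $\|u\|\le2$ and $\nu(r)\le1$, where $r$ carries the norm $\nu$. Replacing the chain and the vector thus changes its final value by $O(1/\rho)$, which is less than $\epsilon_0$. So every neuron that satisfies conditions 1–3 starts in the corresponding set $A$. ∎

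## D Proof of Proposition 1

In this appendix, constants depend only on $t$. Put $p=t-1$.

Almost every family of unit vectors can be rescaled so that all its coordinates are algebraically independent over $\mathbb Q$. A nonzero $r$ with $Xr=0$ has more than $d$ nonzero entries. We discard the other indices and absorb the rescaling into $r$.

It therefore suffices to consider $P=\sum_{i=1}^Nr_i\ell_i^t$, where $d<N\le n$, all $r_i\ne0$, and the linear forms $\ell_i(z)=x_i^\top z$ have algebraically independent coefficients. Suppose that $\nabla P$ vanishes on an irreducible cone $Y$ of dimension $s\ge d/t$. After renumbering, the coordinates $z_1,\dots,z_s$ are algebraically independent on $Y$.

Let $U$ be the span of the functions $\ell_i^p$ on $Y$, and let $u=\dim U\ge1$. Let $U^+$ be the span of all products of elements of $U$ with linear forms.

**Step 1: $\dim U^+\le N$.** The derivation $\partial/\partial x_{ia}$ of the field generated by the inputs extends to a derivation $\partial$ of $\mathbb C$. For $z\in Y$, Euler's identity gives $P(z)=0$. Applying $\partial$ yields
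$$0=\sum_j(\partial r_j)\ell_j(z)^t+t\,r_i\,z_a\,\ell_i(z)^p+\nabla P(z)^\top\partial z .$$
The last term vanishes. Hence $z_a\ell_i^p$ lies in the span of $\ell_1^t,\dots,\ell_N^t$ on $Y$.

**Step 2: $N\le d^p$.** Otherwise the generic powers $\ell_i^p$ span all forms of degree $p$. Then $U^+$ contains all forms of degree $t$ in $z_1,\dots,z_s$. Step 1 gives $N\ge s^t/t!>n$, a contradiction.

**Step 3: $u\le CN/\sqrt d$.** At a generic point $z^0\in Y$, the function $z_1-z_1^0$ and the linear forms $z_a-(z_a^0/z_1^0)z_1$, $2\le a\le s$, are local coordinates. Expand the elements of $U$ as power series in these coordinates.

The exponents of their lowest monomials, in a graded order, form a set $A\subset\mathbb N^s$ with $|A|=u$. Let $B$ consist of the last $s-1$ coordinate vectors. Every element of $A+B$ is the lowest exponent of an element of $U^+$, so $|A+B|\le N$.

Plünnecke's inequality [22] states that $|A+B|\le K|A|$ implies $|jB|\le K^j|A|$, where $jB$ is the $j$-fold sumset. With $j=2t$, it gives $c\,d^{2t}\le(N/u)^{2t}d^t$, as claimed.

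**Step 4: few powers lie in $U$.** Let $e=\lfloor s/2\rfloor$, and consider the algebraic cone
$$T=\{x\in\mathbb C^d:\ (x^\top z)^p|_Y\in U\}.$$
We claim that $\dim T\le d-e$. Otherwise $T$ meets $\mathbb C^s\times\{0\}$ in a cone of dimension at least $s/2$. The $p$-th powers of the corresponding linear forms span a space of dimension at least $(s/2)^p/p!$. This space restricts injectively to $Y$. For large $d$, this contradicts $u\le Cd^{p-1/2}$.

**Step 5: counting parameters.** Renumber so that $\ell_1^p,\dots,\ell_u^p$ form a basis of $U$. Choose $u$ points of $Y$ at which evaluation is bijective on $U$. For $x\in\mathbb C^d$, let $I_x\in U$ interpolate $(x^\top z)^p$ at these points.

Each further point $z\in Y$ imposes the polynomial equation $(x^\top z)^p=I_x(z)$ on $x$, and all these equations together define $T$. By Step 4 and the irreducibility of $Y$, a generic $z$ gives an equation that is nontrivial on any given irreducible variety of dimension above $d-e$. So $e$ further points cut out a variety of dimension at most $d-e$ that contains every $x_i$.

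This variety is defined over the field generated by $x_1,\dots,x_u$ and the $u+e$ chosen points. Counting transcendence degrees,
$$Nd\le ud+(u+e)d+(N-u)(d-e).$$
Hence $N-d\le u+ud/e\le CN/\sqrt d$. For large $d$, this gives $N-d\le C\sqrt d$.

Finally, the map $z\mapsto(r_i\ell_i(z)^p)_i$ has finite fibers. It sends $Y$ into the kernel of $(x_1,\dots,x_N)$, which has dimension $N-d$. Thus $d/t\le s\le C\sqrt d$, which is false for large $d$. ∎

## E Proof of Theorem 2

### E.1 The initialization

Taylor's theorem and the boundedness of $\phi'$ give, for all $w$ and $1\le l\le t$,
$$\|(I-\Pi_{l-1})\sigma(w)\|\le C\|w\|^l,\qquad\|(I-\Pi_{l-1})D\sigma(w)\|\le C\|w\|^{l-1}.\tag{7}$$
Put $\zeta_j=1+|\xi_j|+\|\chi_j\|$. By Chebyshev's inequality, the following hold with probability $1-O(\rho^{-2})$:

- **(I1)** $\|(I-\Pi_{l-1})\Phi(\Theta_0)\|\le\rho\mu_l\omega_1$ for $1\le l\le t$.
- **(I2)** $\sum_j\zeta_j^{2t+2}\le Cm$.
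- **(I3)** For each sign $\varsigma$, at least $0.08m$ neurons have $\varsigma\xi_j\in[1,3/2]$.
- **(I4)** The empirical second-moment matrix of the monomials $\xi_j\chi_j^e$, $|e|<t$, is at least $cI$.

For (I1), the summands are independent and centered, so (7) bounds the second moment by $C\mu_l^2\omega_1^2$. We work on the intersection of these events with the event of Theorem 1. It has probability at least $1-1/\rho$ and does not depend on $y$ or $\eta$.

Suppose $\|\Theta-\Theta_0\|\le N\omega_1$ with $1\le N\le\omega_2/\omega_1$. Then $|v_j|\le\omega_2\zeta_j$ and $\|w_j\|\le N\omega_1\zeta_j$. By (7) and (I2), and then by integration from (I1),
$$\|(I-\Pi_{l-1})D\Phi(\Theta)\|\le CN^{l-1}\mu_l,\qquad\|(I-\Pi_{l-1})\Phi(\Theta)\|\le C(\rho+N^l)\mu_l\omega_1 .\tag{8}$$
We also record that $\|r_0\|\le\|y\|+\rho\mu_1\omega_1\le2\mu_1^2$.

### E.2 The PL inequality along short trajectories

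Let $\mathcal L_K=\sum_{k<K}\eta\|\nabla h(\Theta_k)\|$. Call $K$ *short* if $\mathcal L_K\le\sqrt mR/100$. We show by induction that every short $K$ satisfies
$$\|\nabla h(\Theta_K)\|\ge c\mu_1\nu(r_K),\qquad h(\Theta_{K+1})\le h(\Theta_K)-\tfrac34\eta\|\nabla h(\Theta_K)\|^2 .\tag{9}$$

Suppose that (9) holds before $K$. Then $\|r_k\|\le\|r_0\|$ for $k\le K$, and
$$\lambda_k\le\frac{C\|r_0\|}{m\omega_2R}\le C(\kappa\omega_1+m^{-1/2})\le\frac1\Lambda,\qquad\sum_{k<K}\lambda_k\le\frac{C\rho^{dt}\mathcal L_K}{\sqrt mR}\le\Lambda .$$
So the true residuals form an admissible sequence.

By Minkowski's inequality, the squared path lengths of the individual neurons sum to at most $\mathcal L_K^2$. Hence at most $m/2500$ neurons have traveled more than $R/2$. By (I2), at most $m/100$ started with $\|w_j\|>R/2$.

If $r_K\ne0$, then (I3) and Theorem 1 leave at least $m/25$ neurons with $|v_j|\ge\omega_2/2$ and $\|\nabla g_{r_K}(w_j)\|>\epsilon_0\nu(r_K)$. Since $\|\nabla h\|^2\ge\sum_jv_j^2\|\nabla g_{r_K}(w_j)\|^2$, the first inequality in (9) follows. It is trivial if $r_K=0$.

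For the second, note that $\|D\Phi\|\le C\|\Theta\|$ and $\|D^2\Phi\|\le C(1+\|\Theta\|)$. We have $\|\Theta_K\|\le C\mu_1$, and the next step has length at most $C\eta\mu_1\|r_0\|\le\mu_1$. Taylor's theorem gives
$$h(\Theta_{K+1})\le h(\Theta_K)-\eta\|\nabla h(\Theta_K)\|^2\Big(1-C\eta\big[\mu_1^2+(1+\mu_1)\|r_0\|\big]\Big).$$
The expression in square brackets is $O(\mu_1^2+\mu_1\|y\|)$, so the condition on $\eta$ completes the induction.

By the definition of $\nu$, every short $k$ satisfies
$$\|\nabla h(\Theta_k)\|\ge c\rho^{-dt}\mu_l\|\Pi_lr_k\|\quad(1\le l\le t),\qquad\|\nabla h(\Theta_k)\|\ge c\rho^{\gamma-1}\mu_t\|r_k\| .\tag{10}$$
The descent inequality also shows that, for any $\mu>0$,
$$\|\nabla h(\Theta_k)\|\ge\mu\|r_k\|\quad\Longrightarrow\quad\eta\|\nabla h(\Theta_k)\|\le\frac2\mu\big(\|r_k\|-\|r_{k+1}\|\big).\tag{11}$$

### E.3 The trajectory is short

Suppose that $K$ is short. We bound the length of the steps $k\le K$. Let $K_*$ be the first index with $\|r_k\|\le4\|y\|$.

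**Steps before $K_*$.** Define
$$M_1=\rho^2,\qquad N_l=\rho^{dt+1}M_l,\qquad M_{l+1}=N_l^{t+1},\qquad B_l=M_l\mu_l\omega_1 .$$
By (2), $B_1>\dots>B_t$ and $N_t\le\min\{\sqrt m,\omega_2/\omega_1\}$. If $K_*>0$, then (I1) gives $\|r_0\|\le B_1$.

A step $k<K_*$ belongs to *phase $l<t$* if $B_{l+1}<\|r_k\|\le B_l$, and to *phase $t$* if $\|r_k\|\le B_t$. We claim that each step in phase $l$ satisfies
$$\|\Pi_lr_k\|\ge\|r_k\|/2 .\tag{12}$$

Assume this for all earlier steps. By (10), (11) and telescoping within each phase,
$$\mathcal L_k\le\sum_{j\le l}C\rho^{dt}M_j\omega_1\le N_l\omega_1 .$$
If $l<t$, then (8) gives
$$\|(I-\Pi_l)r_k\|\le\|y\|+C(\rho+N_l^{l+1})\mu_{l+1}\omega_1\le\|y\|+B_{l+1}/4\le\|r_k\|/2 .$$
This proves (12), which is trivial for $l=t$. The steps before $K_*$ therefore have total length at most $N_t\omega_1$.

**Steps from $K_*$ on.** By the second inequality in (10) and by (11), these steps have total length at most
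$$C\rho^{1-\gamma}\|y\|/\mu_t=C\kappa\rho^{-\gamma}\sqrt mR .$$

Adding the two bounds,
$$\mathcal L_{K+1}\le\big(\rho^{-1}+C\rho^{-\gamma/2}\big)\sqrt mR\le\sqrt mR/100 .$$
Thus every index is short. The trajectory has finite length, so it converges. By (9) and (10), each step multiplies the loss by at most $1-c\eta\rho^{2\gamma-2}\mu_t^2\le1-\eta\mu_t^2/\rho^2$. ∎

## F Proof of Theorem 3

**Part (a).** At the limit, $Q\Phi=Qy$. So (7) gives $\sum_j|v_j|\|w_j\|^t\ge c\delta\|y\|$. At the initialization, (I2) bounds this sum by $Cm\omega_2\omega_1^t=C\|y\|/\kappa$.

**Part (b).** Constants may now depend on $\delta$. Put
$$Y=\|y\|,\qquad \mathcal D=Y/\mu_t=\kappa\sqrt m\,\omega_1 .$$
Fix a small $\theta>0$, and let $K=\lceil\theta/(\eta\mu_t^2)\rceil$ and $T=K\eta=(\theta+o(1))/\mu_t^2$. We choose $\kappa_0\ge1$ after $\theta$. A large $\kappa_0$ forces $\rho$ to be large. Suppose, for a contradiction, that
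$$\|Q(\Phi(\Theta_k)-\tilde\Phi(\tilde\Theta_k))\|\le\theta^2Y\qquad\text{for all }k\le K.\tag{13}$$

### F.1 The linearized model

Expand $\nabla g_z(\omega_1\chi_j)$ as in (4), with remainder $O(\omega_1^t\|\chi_j\|^t\|z\|)$. Then (I2) and (I4) give
$$\|J_0^\top z\|\ge c\sum_{l\le t}\mu_l\|\Pi_lz\|\qquad\text{for all }z\in\mathbb R^n.$$
By (8), $\|QJ_0\|\le C\mu_t$. In particular, $H=J_0J_0^\top$ satisfies $c\mu_t^2I\preceq H\preceq I/\eta$.

By duality and (I1), there is a parameter vector $\psi$ with
$$J_0\psi=\Pi_{t-1}y-\Phi(\Theta_0),\qquad\|\psi\|\le C(Y/\mu_{t-1}+\rho\omega_1)=o(\mathcal D).$$
The residual of the linearized model is $(I-\eta H)^k(Qy+J_0\psi)$. The second term contributes $QJ_0(I-\eta J_0^\top J_0)^k\psi=o(Y)$ after projection. With $A_k=I-(I-\eta H)^k$, we obtain
$$Q\tilde\Phi(\tilde\Theta_k)=QA_kQy+o(Y).$$
Since $0\preceq A_k\preceq k\eta H$, we have $\|QA_kQ\|\le C\theta$ for $k\le K$.

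Put $e_k=\langle Qy,A_kQy\rangle$. This sequence is increasing and concave, with $e_0=0$ and $c\theta Y^2\le e_K\le C\theta Y^2$. By (13), for $k\le K$,
$$\langle Qr_k,Q\Phi(\Theta_k)\rangle=e_k+O(\theta^2Y^2),\qquad\tfrac12\|Qr_k\|^2=\tfrac12\|Qy\|^2-e_k+O(\theta^2Y^2).\tag{14}$$

### F.2 An upper bound on $\|W_K\|$

Before $K_*$, the gradient has norm at least $c\mu_tY/\rho$ by (10), and the total length is at most $N_t\omega_1=o(\mathcal D/\rho)$. Hence $K_*\eta=o(\mu_t^{-2})$.

Let $k_1$ be the first index $k\ge K_*$ with $\|\Pi_{t-1}r_k\|\le\theta Y$, or $K$ if that comes first. By (10) and (11), the steps from $K_*$ to $k_1$ have length at most $C\rho^{dt}Y/(\theta\mu_{t-1})=o(\mathcal D)$.

By (14), $h(\Theta_{k_1})-h(\Theta_K)\le e_K+C\theta^2Y^2$. Also $\|W_0\|\le C\mathcal D/\kappa$. The descent inequality in (9) and Cauchy–Schwarz give
$$\|W_K\|\le C\mathcal D/\kappa+o(\mathcal D)+\sqrt{\tfrac43T\,(e_K+C\theta^2Y^2)} .\tag{15}$$

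### F.3 A lower bound on $\|W_K\|$

Let $\Phi^\sharp(\Theta)=\sum_jv_jD\sigma(w_j)w_j$. From (1),
$$\|W_{k+1}\|^2-\|W_k\|^2\ge2\eta\langle r_k,\Phi^\sharp(\Theta_k)\rangle .$$
Put $Q_l=\Pi_l-\Pi_{l-1}$, so that $Q_t=Q$. This projection annihilates the Taylor terms of $\sigma$ of degree below $l$. Euler's identity therefore gives
$$\|Q_l(D\sigma(w)w-l\sigma(w))\|\le C\|w\|^{l+1}.$$
Along the trajectory, $\|v\|\le C\mu_1$ and $\|W\|\le\sqrt mR$. Consequently,
$$\eta\langle r_k,\Phi^\sharp(\Theta_k)\rangle=\eta\sum_{l=1}^t l\,\langle Q_lr_k,Q_l\Phi(\Theta_k)\rangle+O(\lambda_kR^3m^{t/2+1}).$$

Sum over $K_*\le k<K$. The error terms total $O(\Lambda R^3m^{t/2+1})=o(\mathcal D^2)$, because $\omega_1\le m^{-t}$. On this range $\|\Phi(\Theta_k)\|\le5Y$. So by (10), the terms with $l<t$ total at most
$$CY\rho^{dt}\sqrt mR/\mu_{t-1}=o(\mathcal D^2)$$
in absolute value. For $l=t$, use (14), the bound $K_*\eta=o(\mu_t^{-2})$, and the concavity estimate $\sum_{k<K}e_k\ge(K-1)e_K/2$. We obtain
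$$\|W_K\|^2\ge t\,T\,(e_K-C\theta^2Y^2)-o(\mathcal D^2).\tag{16}$$

Finally, $t\ge2>4/3$, $e_K\ge c\theta Y^2$ and $Te_K\ge c\theta^2\mathcal D^2$. For $\theta$ small and then $\kappa_0$ large, (15) and (16) contradict each other. Hence (13) fails, which proves part (b) with $c_0=\theta^2$. ∎
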